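# A short proof of asymptotic normality for regression based on Bernstein density copulas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouezmarni, Funke and Camirand Lemyre stated a central limit theorem for a sample-split regression estimator built from the Bernstein copula density. We correct its statement and give an elementary proof, which covers any number of covariates and also the estimator without splitting. We work at an interior point where the copula density of the $d$ covariates is positive. We assume a response with $p>2$ moments, a copula density that is twice continuously differentiable up to the boundary, and a Bernstein degree $k\sim n^\alpha$ with $2/(d+4)<\alpha<\min(1/2,2/d)$. The corrections concern the limiting variance and, for $d\ge5$, the bound $\alpha<2/d$. Examples show that both are necessary.

**Key words:** Bernstein copula density; nonparametric regression; ranks; sample splitting; central limit theorem.

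## 1 Introduction

A regression function is determined by the copula density and the marginal distributions of a response $Y$ and covariates $\boldsymbol X=(X_1,\dots,X_d)^\top$. A semiparametric estimator based on this fact is studied in (Noh, El Ghouch, and Bouezmarni 2013). In (Bouezmarni, Funke, and Camirand Lemyre 2014), hereafter BFC, the parametric copula is replaced by the Bernstein estimator of (Sancetta and Satchell 2004). The main results of BFC, their Theorems 3.2 and 3.3, assert asymptotic normality for a version of the estimator that splits the sample at random.

The proof in BFC is written for $d=1$. Following (Janssen, Swanepoel, and Veraverbeke 2014), it linearizes the empirical copula process. It then studies five terms, using a rate for the linearization error, asymptotics for sums of Bernstein weights, and covariance calculations for double sums. The closest other work we know is (Janssen, Swanepoel, and Veraverbeke 2016). It treats a related estimator with one covariate and develops an oscillation bound for the empirical copula process. More recently, strong consistency of checkerboard and Bernstein regression estimators with one covariate was obtained in (Schärer and Trutschnig 2026).

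Our proof uses no empirical copula process and no covariances of double sums. We condition on the covariates and show that the estimator is, up to a negligible error, a weighted mean of the responses. Lyapunov's theorem then applies. The only other tools, beyond elementary probability, are Stirling's formula and the inequalities of Doob and Hoeffding.

Several ingredients are known. Regression weights based on covariate ranks go back to (Yang 1981) and (Stute 1984). Weights are viewed as an estimated conditional distribution in (Stone 1977) and (Owen 1987). Variances of Bernstein estimators are derived from a local limit theorem in (Ouimet 2021). Lemma 1 below is a weak form of the weighted bounds of (Chibisov 1964) and (O'Reilly 1974). Our contribution is the reduction to a weighted mean, Proposition 3.1, and the corrected limits that follow from it.

The two theorems of BFC are false as printed. For $d=1$, the printed variance belongs to the estimator without splitting. For $d>1$, a further factor is missing, and for $d\ge5$ the permitted range of degrees is too wide. We prove the theorems with these errors repaired, with the same centering and rate, and otherwise under weaker assumptions than their proof uses.

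Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples showing that the corrections are needed, and Section 5 concludes. The proofs are in the Appendix.

## 2 The regression estimators

Let $(Y_i,\boldsymbol X_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d. with continuous marginal distribution functions $F_0,\dots,F_d$ and copula density $c$. Put
$$Q=F_0^{-1},\qquad U_i=F_0(Y_i),\qquad \boldsymbol V_i=(F_q(X_{iq}))_{q=1}^d .$$
Fix $\boldsymbol x$ and let $\boldsymbol v=(F_q(x_q))_{q=1}^d$. The density of $\boldsymbol V_i$ is $c^{\boldsymbol X}(\boldsymbol z)=\int_0^1c(u,\boldsymbol z)\,du$. Given $\boldsymbol V_i=\boldsymbol z$, the variable $U_i$ has density $c(\cdot,\boldsymbol z)/c^{\boldsymbol X}(\boldsymbol z)$. The conditional mean and variance of $Y$ at $\boldsymbol x$ are therefore $m(\boldsymbol x)=\mu(\boldsymbol v)$ and $\sigma_0^2$, where
$$
\mu(\boldsymbol z)=\frac{\int_0^1Q(u)c(u,\boldsymbol z)\,du}{c^{\boldsymbol X}(\boldsymbol z)},\qquad
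\sigma_0^2=\frac{\int_0^1Q(u)^2c(u,\boldsymbol v)\,du}{c^{\boldsymbol X}(\boldsymbol v)}-m(\boldsymbol x)^2 .
$$
We have $\sigma_0^2>0$ because $Q$ is strictly increasing.

For $S\subset[n]$, let $F_{q,S}$ be the $q$th empirical marginal of the observations in $S$, and let $F_{qn}=F_{q,[n]}$. Suppose the copula is estimated from the observations in a set $B$, with ranks taken in a set $M\supset B$. For $j\in M$ put $\tilde U_j=F_{0,M}(Y_j-)$ and $\tilde V_{jq}=F_{q,M}(X_{jq}-)$. Since $Y_j\le F_{0,M}^{-1}(u)$ exactly when $\tilde U_j<u$, the empirical copula is
$$
C_n(u_0,\dots,u_d)=\frac1{|B|}\sum_{j\in B}\mathbb 1(\tilde U_j<u_0)\prod_{q=1}^d\mathbb 1(\tilde V_{jq}<u_q).
$$

Let $P_{k,l}(t)=\binom kl t^l(1-t)^{k-l}$ and $\mathcal B_kg=\sum_{l=0}^kg(l/k)P_{k,l}$. The Bernstein copula density $c_{k,n}$ is obtained by applying $\mathcal B_k$ to each argument of $C_n$ and differentiating once in each. From $P'_{k,l}=k(P_{k-1,l-1}-P_{k-1,l})$ we get the telescoping sum
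$$
\sum_{l=0}^k\mathbb 1(s<l/k)P'_{k,l}(t)=kP_{k-1,\lfloor ks\rfloor}(t)=:K(s,t),\qquad 0\le s<1. \tag{1}
$$
The function $K(s,\cdot)$ is a beta density bounded by $k$. Averaging $Y_i\,c_{k,n}(F_{0n}(Y_i),F_{1n}(x_1),\dots,F_{dn}(x_d))$ over $i$ in a set $A$ gives
$$
\hat e_n=\frac1{|A||B|}\sum_{i\in A}\sum_{j\in B}Y_i\,K(\tilde U_j,F_{0n}(Y_i))\,W_j,
\qquad W_j=\prod_{q=1}^dK(\tilde V_{jq},F_{qn}(x_q)). \tag{2}
$$
For $d=1$ the regression estimator is $\hat e_n$. For general $d$ one divides by the Bernstein estimator of $c^{\boldsymbol X}(\boldsymbol v)$, computed from a set $D$ with $B\subset D\subset M$:
$$
\hat m_n=\hat e_n/\overline W_D,\qquad \overline W_D=\frac1{|D|}\sum_{j\in D}W_j .
$$

Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(1/2)$ variables independent of the data. Put $A_1=\{i\le n:\xi_i=1\}$ and $A_2=[n]\setminus A_1$. We consider four designs. The last column defines a constant used in the theorems.

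| Design | $A$ | $B$ | $M$ | $D$ | $\tau^2$ |
|---|---|---|---|---|---|
| I | $[n]$ | $[n]$ | $[n]$ | $[n]$ | $\sigma_0^2$ |
| II | $A_1$ | $A_2$ | $A_2$ | $A_2$ | $2\sigma_0^2$ |
| III | $A_1$ | $A_2$ | $[n]$ | $[n]$ | $2\sigma_0^2+m(\boldsymbol x)^2$ |
| IV | $A_1$ | $A_2$ | $[n]$ | $A_2$ | $2\sigma_0^2$ |

Design I is the estimator without splitting, equations (5) and (6) of BFC. Their split estimator has two readings. Their equation (7) uses full-sample ranks, which is design III. The text after it computes the copula density from $A_2$ alone, which is design II. For $d>1$ they do not write out the split estimator, so we add design IV, which differs from III only in the denominator.

## 3 Main results

**Assumption A:**

**(A.1)** $\boldsymbol v\in(0,1)^d$, $c^{\boldsymbol X}(\boldsymbol v)>0$, and $c$ is twice continuously differentiable on $[0,1]\times N$ for some neighborhood $N$ of $\boldsymbol v$.

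**(A.2)** $k\sim n^\alpha$ with $2/(d+4)<\alpha<\min(1/2,\,2/d)$.

**(A.3)** $\mathbb E|Y|^p<\infty$ for some $p>2$.

We write
$$
r_n=\sqrt{k^{d/2}/n},\qquad a(\boldsymbol x)=\prod_{q=1}^d\sqrt{4\pi v_q(1-v_q)} .
$$
The first result removes the response ranks, the smoothing in the response, and the average over $A$.

**Proposition 3.1.** *Under Assumption A, in each design,*
$$
\hat e_n=\frac1{|B|}\sum_{j\in B}W_jY_j+o_p(r_n).
$$

The next two results are the corrected forms of Theorems 3.2 and 3.3 of BFC.

**Theorem 3.2.** *Let $d=1$. Under Assumption A, in designs I, II and III,*
$$
\sqrt{nk^{-1/2}}\,\big(\hat e_n-m(x)\big)\xrightarrow{d}N\!\left(0,\ \frac{\tau^2}{\sqrt{4\pi F_1(x)(1-F_1(x))}}\right).
$$

**Theorem 3.3.** *Let $d\ge1$. Under Assumption A, in each design,*
$$
\sqrt{nk^{-d/2}}\,\big(\hat m_n-m(\boldsymbol x)\big)\xrightarrow{d}N\!\left(0,\ \frac{\tau^2}{a(\boldsymbol x)\,c^{\boldsymbol X}(\boldsymbol v)}\right).
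$$

All three results also hold conditionally on almost every sequence $(\xi_i)$.

**Remark 1.** For $d=1$, BFC give the variance $\sigma_0^2/a(x)$. This is correct in design I, and too small under either reading of the split estimator. A factor 2 is lost in their Section 6.3, where $1/|A_2|$ becomes $1/n$. For $d>1$, the variance in design I equals
$$
\frac1{a(\boldsymbol x)c^{\boldsymbol X}(\boldsymbol v)^2}\left\{\int_0^1Q(u)^2c(u,\boldsymbol v)\,du-\frac1{c^{\boldsymbol X}(\boldsymbol v)}\Big(\int_0^1Q(u)c(u,\boldsymbol v)\,du\Big)^2\right\}.
$$
Their formula is this one without the factor $1/c^{\boldsymbol X}(\boldsymbol v)$ inside the braces.

**Remark 2.** BFC assume $p\ge3$ and several further integrability conditions, which we do not need. For $d\le4$, (A.2) is exactly their condition. Positivity of $c^{\boldsymbol X}(\boldsymbol v)$ is automatic for $d=1$, and is implicit in their variance formula otherwise. They state their smoothness assumption without a domain, but their proof uses boundedness of $c$ and its derivatives. We accordingly require smoothness up to $u=0$ and $u=1$. Example 4 shows that smoothness on the open cube would not suffice.

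## 4 Examples

**Example 1 (splitting changes the variance).** Let $d=1$ and let $X,Y$ be independent and uniform on $[0,1]$. The variance stated in BFC is $1/(12a(x))$. By Theorem 3.2, the true value is twice as large in design II and five times as large in design III.

**Example 2 (the printed variance can be negative).** Let $d=2$, let $Y$ be uniform on $[1,2]$, and let $c(u,z_1,z_2)=1+(1-2z_1)(1-2z_2)$. At $\boldsymbol v=(1/4,1/4)$, the expression in braces in the formula of BFC is
$$\frac54\cdot\frac73-\Big(\frac54\cdot\frac32\Big)^2=-\frac{115}{192}.$$

**Example 3 (the bound $\alpha<2/d$ is needed).** Let $d\ge5$ and $2/d\le\alpha<1/2$, and let all variables be independent and uniform on $[0,1]$. The assumptions of BFC hold. Since $K(s,\cdot)$ is a unimodal density bounded by $k$, we have $\sum_{i\le n}K(s,i/n)\le n+2k$. By (2),
$$|\hat m_n|\le \frac{n(n+2k)}{|A||B|}\le5$$
with probability tending to one. The factor $\sqrt{nk^{-d/2}}$ is also bounded, so there is no nondegenerate normal limit.

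**Example 4 (interior smoothness is not enough).** This example uses the notation of the Appendix. Take $d=1$, uniform marginals and $x=1/2$. Let $b$ be a smooth probability density supported in $[1/4,1/2]$. With $t=|z-1/2|$, put $g(u,z)=b((1-u)/t)-b(u/t)$ for $t>0$, and $g(u,1/2)=0$. For small $\varepsilon>0$,
$$
c(u,z)=1+\varepsilon\Big\{g(u,z)-2b(2z)\int_0^1g(u,z')\,dz'\Big\}
$$
is a bounded copula density, smooth on $(0,1)^2$. It equals 1 near each point $(u,1/2)$ with $0<u<1$, so the integrability conditions of BFC hold. However, $\mu(z)\ge 1/2+\varepsilon t/2$ for $t<1/4$, while $m(x)=1/2$.

Proposition 3.1 remains valid here. Its proof uses the bound on $G''$ twice. In Step 1 we use instead $\int|(\mathcal B_kG)''|\le\int|G''|=O(1)$. In Step 2 we use
$$\int_0^1(\mathcal B_kG-G)=\frac1{k+1}\sum_{l=0}^kG(l/k)-\int_0^1G=O(1/k).$$
By (7), $\sqrt k\sum_jw_j|V_j-1/2|$ converges in probability to a positive constant. The weighted mean thus has conditional bias at least of order $k^{-1/2}$ and fluctuations of order $r_n=o(k^{-1/2})$. Hence $(\hat e_n-m(x))/r_n\to\infty$ in probability.

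## 5 Conclusion

Under Assumption A, the Bernstein copula regression estimator is asymptotically a weighted mean of the responses, and its normality follows by conditioning on the covariates. Splitting the sample is unnecessary for the proof, and it at least doubles the asymptotic variance. We have not considered uniform convergence in $\boldsymbol x$ or data-driven choices of $k$.

## Appendix

Put $\delta=n^{-1/2}\log n$ and $h=k^{-1/2}\log n$. Assumption (A.2) gives
$$
r_n\to0,\qquad \delta=o(r_n),\qquad kh^4=o(r_n),\qquad \delta k\log k\to0. \tag{3}
$$
In particular $1/k=o(r_n)$. We take $n$ large, so that $\delta\le1/k$. The sign $\lesssim$ means inequality up to a nonrandom constant independent of $n$.

Fix $\gamma\in(1/p,1/2)$ and define the concave function $\varphi(u)=\min(u,1-u)^\gamma$. Markov's inequality gives $\varphi(F_0(y))\lesssim\min(1,|y|^{-p\gamma})$. Since $p\gamma>1$,
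$$
\int_{\mathbb R}\varphi(F_0(y))\,dy<\infty,\qquad |y|\,\varphi(F_0(y))\lesssim1,\qquad |Q(u)|\lesssim1/\varphi(u). \tag{4}
$$

Unless stated otherwise, we fix a sequence $(\xi_i)$ with $|A_2|=n/2+O(n\delta)$. Almost every sequence has this property. The index sets are then nonrandom. A convergence in probability or in law proved for all such sequences also holds unconditionally, by bounded convergence.

## 6 Auxiliary lemmas and proofs

### 6.1 The empirical marginals

Let $\Omega_n$ be the event that
$$
|F_{q,S}(y)-F_q(y)|\le\delta\,\varphi(F_q(y))\quad\text{for all } y\in\mathbb R,\ 0\le q\le d,\ S\in\{A,M,[n]\}. \tag{5}
$$
Since $F_q$ is continuous, the same bound then holds for $F_{q,S}(y-)$.

**Lemma 1.** $\mathbb P(\Omega_n)\to1$.

**Proof.** Let $E_\nu$ be the empirical distribution function of $\nu$ independent uniform variables. The process $(E_\nu(t)-t)/(1-t)$ is a martingale with variance $t/(\nu(1-t))$. Doob's inequality bounds the $L^2$ norm of its maximum by twice its final $L^2$ norm. Hence
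$$\mathbb E\sup_{t\le b}|E_\nu(t)-t|\le3\sqrt{b/\nu},\qquad b\le1/2 .$$
Summing over the intervals $[2^{-i-1},2^{-i}]$ and using the symmetry $t\mapsto1-t$ gives
$$
\mathbb E\sup_{0<t<1}\frac{|E_\nu(t)-t|}{\varphi(t)}\lesssim\nu^{-1/2}\sum_{i\ge1}2^{-i(1/2-\gamma)}\lesssim\nu^{-1/2}.
$$
Apply Markov's inequality with $\nu=|S|$, noting that $\delta\sqrt{|S|}\to\infty$. ∎

### 6.2 The covariate weights

Let $N_n=\{\boldsymbol z:\max_q|z_q-v_q|\le h\}$ and $W_j^\circ=W_j\mathbb 1(\boldsymbol V_j\in N_n)$. For $S=B$ or $S=D$, put
$$
w_j=\frac{W_j^\circ}{\sum_{i\in S}W_i^\circ}\quad(j\in S),\qquad \rho^2=\sum_{j\in S}w_j^2,\qquad\lambda=\lim\frac n{|S|}.
$$
These weights depend on the covariates only. We set them to zero if the denominator vanishes. By the next lemma this event has probability tending to zero, and we disregard it.

**Lemma 2.** *On $\Omega_n$ we have $\max_j|W_j-W_j^\circ|\le k^de^{-\log^2n}$. Moreover,*
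$$
\overline W_S\xrightarrow{p}c^{\boldsymbol X}(\boldsymbol v),\quad
\max_jw_j=O_p(r_n^2),\quad
\frac{\rho^2}{r_n^2}\xrightarrow{p}\frac{\lambda}{a(\boldsymbol x)c^{\boldsymbol X}(\boldsymbol v)},\quad
\sum_{j\in S}w_j\mu(\boldsymbol V_j)=m(\boldsymbol x)+o_p(r_n). \tag{6}
$$

**Proof.** The $q$th factor of $W_j$ is $kP_{k-1,l}(t)$ with $l=\lfloor k\tilde V_{jq}\rfloor$ and $t=F_{qn}(x_q)$. Put $\zeta=l-(k-1)t$. On $\Omega_n$, since $\delta\le1/k$,
$$|t-v_q|\le1/k,\qquad|\zeta-k(V_{jq}-v_q)|\le4 .$$
If $|V_{jq}-v_q|>h$, Hoeffding's inequality gives $P_{k-1,l}(t)\le e^{-2\zeta^2/(k-1)}\le e^{-\log^2n}$. The other factors are at most $k$, so the first claim follows.

If $|V_{jq}-v_q|\le h$, we use the de Moivre–Laplace form of Stirling's formula (Feller 1968, Section VII.3). Uniformly for $|\zeta|\le2kh$ and $t$ in a compact subset of $(0,1)$,
$$
P_{k-1,l}(t)=\frac{1+O(kh^3)}{\sqrt{2\pi(k-1)t(1-t)}}\exp\Big(-\frac{\zeta^2}{2(k-1)t(1-t)}\Big).
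$$
Replacing $k-1$, $t$, $\zeta$ by $k$, $v_q$, $k(V_{jq}-v_q)$ costs a factor $1+O(h)$, and $h\le kh^3\to0$. Thus on $\Omega_n$, uniformly in $j$,
$$
W_j^\circ=\Gamma(\boldsymbol V_j)\,\big(1+O(kh^3)\big), \tag{7}
$$
where $\Gamma$ is $\mathbb 1_{N_n}$ times the product of the normal densities with means $v_q$ and variances $v_q(1-v_q)/k$.

The kernel $\Gamma$ is symmetric about $\boldsymbol v$ and satisfies
$$\Gamma\lesssim k^{d/2},\qquad\int\Gamma\to1,\qquad k^{-d/2}\int\Gamma^2\to1/a(\boldsymbol x).$$
The averages over $S$ of $\Gamma(\boldsymbol V_j)$ and of $k^{-d/2}\Gamma(\boldsymbol V_j)^2$ have variances $O(r_n^2)$. They therefore converge in probability to $c^{\boldsymbol X}(\boldsymbol v)$ and $c^{\boldsymbol X}(\boldsymbol v)/a(\boldsymbol x)$. With (7), this proves the first three statements in (6).

The function $(\mu-\mu(\boldsymbol v))c^{\boldsymbol X}$ is twice continuously differentiable near $\boldsymbol v$ and vanishes at $\boldsymbol v$. By Taylor's formula and symmetry, the average of $\Gamma(\boldsymbol V_j)(\mu(\boldsymbol V_j)-\mu(\boldsymbol v))$ has mean $O(h^2)$. Its variance is $O(h^2r_n^2)$, since $|\mu-\mu(\boldsymbol v)|\lesssim h$ on $N_n$. By (7), replacing $\Gamma(\boldsymbol V_j)$ with $W_j^\circ$ changes this average by $O_p(kh^4)$. The last statement now follows from (3) and $h^2\le kh^4$. ∎

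### 6.3 The average over $A$

For a bounded measurable function $f$ on $[0,1]$, put
$$
\Delta(f)=\frac1{|A|}\sum_{i\in A}Y_if(F_{0n}(Y_i))-\int_0^1Q(u)f(u)\,du .
$$

**Lemma 3.** *On $\Omega_n$, every continuously differentiable probability density $f$ on $[0,1]$ satisfies $|\Delta(f)|\lesssim\delta\,(1+\int_0^1|f'|)$.*

**Proof.** We have $f(u)=f(1)-\int_0^1f'(t)\mathbb 1(u<t)\,dt$ and $0\le f(1)\le1+\int|f'|$. By linearity it suffices to bound $\Delta(1)$ and $\Delta(\mathbb 1_{[0,t)})$, $0<t<1$, by a constant times $\delta$. For $\Delta(1)=-\int(F_{0,A}-F_0)\,dy$ this follows from (4) and (5).

Let $z=F_{0n}^{-1}(t)$ and $s=F_0(z)$. Since $F_{0n}(y)<t$ exactly when $y<z$, integration by parts gives
$$
\Delta(\mathbb 1_{[0,t)})=z\{F_{0,A}(z-)-F_0(z)\}-\int_{-\infty}^z(F_{0,A}-F_0)\,dy+\int_t^sQ(u)\,du .
$$
The first two terms are $O(\delta)$ by (4) and (5). For the third, $F_{0n}(z-)\le t\le F_{0n}(z)$ implies $|t-s|\le\delta\varphi(s)$. Concavity of $\min(u,1-u)$ gives $\varphi(\theta s+(1-\theta)t)\ge\theta^\gamma\varphi(s)$ for $0\le\theta\le1$. Hence, by (4),
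$$
\Big|\int_t^sQ(u)\,du\Big|\lesssim\frac{|t-s|}{\varphi(s)}\int_0^1\theta^{-\gamma}d\theta\lesssim\delta .\qquad∎
$$

### 6.4 Proof of Proposition 3.1

Take the weights $w_j$ with $S=B$. Write $\mathbb E_X$ for expectation given the covariates, and put $\|R\|=\mathbb E_X(\mathbb 1_{\Omega_n}|R|)$. By Lemma 1 and the conditional Markov inequality, $\|R_n\|=o_p(r_n)$ implies $R_n=o_p(r_n)$. Define
$$
\tilde H(u)=\sum_{j\in B}w_j\mathbb 1(\tilde U_j<u),\qquad H(u)=\sum_{j\in B}w_j\mathbb 1(U_j\le u),\qquad G=\mathbb E_XH,\qquad Z=H-G .
$$
By (1), $f=(\mathcal B_k\tilde H)'=\sum_jw_jK(\tilde U_j,\cdot)$ is a probability density.

By Lemma 2, replacing $W_j$ with $W_j^\circ$ changes each side of the proposition by $O_p(k^{d+1}e^{-\log^2n})=o_p(r_n)$. Dividing by $|B|^{-1}\sum_{j\in B}W_j^\circ=O_p(1)$, we see that it suffices to prove
$$
\Delta(f)=o_p(r_n)\qquad\text{and}\qquad\int_0^1Qf-\sum_{j\in B}w_jY_j=o_p(r_n). \tag{8}
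$$

Given the covariates, the $U_j$ are independent. Those with $w_j\ne0$ have conditional densities that are uniformly bounded, with uniformly bounded derivatives, by (A.1). This yields
$$
|G''|\lesssim1,\qquad\|Z(s)-Z(t)\|\lesssim\rho\,|s-t|^{1/2},\qquad\|(\tilde H-H)(l/k)\|\lesssim\delta\,\varphi(l/k). \tag{9}
$$
The first bound is immediate. The second holds because $Z(s)-Z(t)$ has conditional mean zero and conditional variance $\lesssim\rho^2|s-t|$.

For the third, $\tilde H$ and $H$ agree at 0 and 1, so let $u=l/k$ with $0<l<k$. Suppose that $\Omega_n$ holds and that the $j$th indicators in $\tilde H(u)$ and $H(u)$ differ. Then $u$ lies between $U_j$ and $\tilde U_j$, so $|U_j-u|\le\delta\varphi(U_j)\le1/k$. As $\min(u,1-u)\ge1/k$, this gives $\varphi(U_j)\le2\varphi(u)$, and hence $|U_j-u|\le2\delta\varphi(u)$. The last event has conditional probability $\lesssim\delta\varphi(u)$. Summing with the weights $w_j$ proves the bound.

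**Step 1: the first part of (8).** Let $L$ be a binomial$(k,t)$ variable and put $\omega=t(1-t)$. Writing $L$ as a sum of Bernoulli variables shows that
$$
\mathbb E(L-kt)^2=k\omega,\qquad\mathbb E|L-kt|\le\min(2k\omega,\sqrt k). \tag{10}
$$
Direct differentiation gives
$$P''_{k,l}(t)=\omega^{-2}\{(l-kt)^2-k\omega-(1-2t)(l-kt)\}P_{k,l}(t),$$
so $\sum_l|P''_{k,l}(t)|\le4k/\omega$. Applying $P'_{k,l}=k(P_{k-1,l-1}-P_{k-1,l})$ twice bounds the same sum by $4k^2$. Integrating the smaller of the two bounds yields $\sum_l\int_0^1|P''_{k,l}|\lesssim k\log k$.

Now write
$$f'=(\mathcal B_kG)''+\sum_{l=0}^k(\tilde H-G)(l/k)\,P''_{k,l}.$$
The first term is $k(k-1)$ times an average of second differences of $G$ with step $1/k$, so it is bounded. Also $\|(\tilde H-G)(l/k)\|\lesssim\delta+\rho$, by (9) and $Z(0)=0$. Lemma 3, (3) and $\rho=O_p(r_n)$ give
$$
\|\Delta(f)\|\lesssim\delta+(\delta+\rho)\,\delta k\log k=o_p(r_n).
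$$

**Step 2: the second part of (8).** The two terms are the means of the distribution functions $(\mathcal B_k\tilde H)\circ F_0$ and $H\circ F_0$. Therefore
$$
\int_0^1Qf-\sum_{j\in B}w_jY_j=-\int_{\mathbb R}(\mathcal B_k\tilde H-H)(F_0(y))\,dy. \tag{11}
$$
Decompose
$$\mathcal B_k\tilde H-H=\mathcal B_k(\tilde H-H)+(\mathcal B_kG-G)+(\mathcal B_kZ-Z).$$
The operator $\mathcal B_k$ averages a function over the law of $L/k$. So (9) and (10), with Jensen's inequality and Taylor's formula, give
$$
\begin{aligned}
\|\mathcal B_k(\tilde H-H)(t)\|&\lesssim\delta\,\mathbb E\varphi(L/k)\le\delta\varphi(t),\\
|(\mathcal B_kG-G)(t)|&\lesssim\mathbb E(L/k-t)^2\le\varphi(t)/k,\\
\|(\mathcal B_kZ-Z)(t)\|&\lesssim\rho\,(\mathbb E|L/k-t|)^{1/2}\lesssim\rho\min(\varphi(t),k^{-1/4}).
\end{aligned}
$$
By (4), the norm $\|\cdot\|$ of (11) is at most a constant times
$$
\delta+\frac1k+\rho\int_{\mathbb R}\min\big(\varphi(F_0(y)),k^{-1/4}\big)\,dy .
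$$
The integral tends to zero by dominated convergence, so the whole expression is $o_p(r_n)$. ∎

### 6.5 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.3.** Take the weights $w_j$ with $S=D$. In designs I, II and IV we have $D=B$, and we put $T_j=Y_j$. In design III the weights do not involve $(\xi_i)$. There we let $(\xi_i)$ be random again and put $T_j=2(1-\xi_j)Y_j$. Proposition 3.1 and Lemma 2 give
$$
\hat m_n=\kappa_n\sum_{j\in D}w_jT_j+o_p(r_n), \tag{12}
$$
where $\kappa_n=n/(2|B|)=1+o_p(r_n)$ in design III and $\kappa_n=1$ otherwise.

Given the covariates, the $T_j$ are independent with means $\mu(\boldsymbol V_j)$. Uniformly over $\boldsymbol V_j\in N_n$, their $p$th absolute moments are bounded and their variances converge, by (A.1) and (A.3). The limit is $\sigma_0^2$ when $T_j=Y_j$, and $2(\sigma_0^2+m(\boldsymbol x)^2)-m(\boldsymbol x)^2$ in design III. In every design it equals $\tau^2/\lambda>0$.

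By (6), the conditional variance of $r_n^{-1}\sum_jw_j(T_j-\mu(\boldsymbol V_j))$ converges in probability to $\tau^2/(a(\boldsymbol x)c^{\boldsymbol X}(\boldsymbol v))$. Its Lyapunov ratio of order $p$ is at most a constant times
$$
\rho^{-p}\sum_jw_j^p\le\big(\max_jw_j/\rho\big)^{p-2}=O_p(r_n^{p-2})=o_p(1).
$$
Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lyapunov's theorem gives the normal limit conditionally on the covariates, and bounded convergence removes the conditioning. The last statement of (6), together with (12), proves the theorem.

It remains to obtain the limit conditionally on $(\xi_i)$ in design III. Put $R_b=(n/b)\sum_{j\le b}w_jY_j$. The pairs $(w_j,Y_j)$ are exchangeable, so given $(\xi_i)$ the leading term of (12) has the law of $R_{|B|}$. Also $\mathbb E|w_jY_j|\lesssim\mathbb Ew_j\le1/n$. For almost every $(\xi_i)$ it follows that
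$$\mathbb E\big|R_{|B|}-R_{\lfloor n/2\rfloor}\big|=O(\delta)=o(r_n).$$
Since $R_{\lfloor n/2\rfloor}$ does not involve $(\xi_i)$, the conditional and unconditional limits agree. ∎

**Proof of Theorem 3.2.** Here $c^{\boldsymbol X}=1$ and $D=M$. The values $\tilde V_{j1}$, $j\in M$, are $0,1/|M|,\dots,1-1/|M|$. The number of them in each interval $[l/k,(l+1)/k)$ differs from $|M|/k$ by at most one. Since $\sum_lP_{k-1,l}=1$, we get $|\overline W_M-1|\le k/|M|=o(r_n)$. Thus $\hat e_n=\hat m_n\overline W_M=\hat m_n+o_p(r_n)$, and Theorem 3.3 applies. ∎
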